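# The limits of re-measurement in regression discontinuity with a Gaussian-noisy running variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far repeated measurement of the running variable can improve estimation of a latent-cutoff treatment effect. The design is sharp, treatment is recorded, and outcomes are binary. The latent score has a density bounded above and below on a known interval, and the conditional means are Hölder of known order $\beta>0$. Each reading of the score carries a transitory Gaussian error of known scale $\sigma$, and possibly a persistent Gaussian error of known scale. An analyst distributes $N$ readings among $n$ units, at most $K$ per unit, in $r$ adaptive rounds.

We prove a lower bound for every such design and construct a design that attains it, for both absolute risk and honest interval length. The constants depend only on $\beta$. With purely transitory errors and no cap per unit, the rate is
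$$\max\Big\{\min(n,N)^{-\frac{\beta}{2\beta+1}},\ (\sigma^2/N)^{\frac{\beta}{2\beta+2+1/(2^r-1)}}\Big\}.$$
In that case, at fixed noise and $N=n$, reallocation replaces the logarithmic rate for one reading per unit by a polynomial rate. No design beats $n^{-\beta/(2\beta+2)}$, and reaching this order takes $\log_2\log n-O(1)$ rounds. In general, for $\beta\le1$, the rate is the known single-reading frontier evaluated at an explicit effective sample size and noise level.

## 1 Introduction

This paper proves a sharp limit on what re-measurement can achieve at a latent regression discontinuity cutoff. Our starting point is the recent manuscript [S]. There, each of $n$ units reveals its treatment, a binary outcome, and one reading of its score with Gaussian error of scale $\sigma$. For Hölder order $\beta\le1$, [S] finds the minimax rate $h_\star(n,\sigma)^\beta$ at all noise levels $\sigma\le1$. At fixed noise this rate is $(\log\log n/\log n)^{2\beta}$.

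No estimator improves on that rate, so a faster rate requires different data. A natural option is to measure again, and to spend the extra readings on units that appear close to the cutoff. We allow any randomized rule that distributes $N$ readings, at most $K$ per unit, in $r$ rounds. The rule may use all treatments, all outcomes, and all earlier readings. Readings of one unit may also share a persistent Gaussian error of scale $\omega$. We retain the latent-law restrictions of [S], and allow any $\beta>0$.

The answer depends on two quantities:
$$n_r=\min\Big\{n,\ N,\ (N/\sigma^2)^{\frac{2\beta+1}{2\beta+2+1/(2^r-1)}}\Big\},\qquad \tau^2=\omega^2+\frac{\sigma^2}{K}.$$

Our first result, Theorem 1, is a screening design with an estimator and an honest interval. It performs as well, up to constants, as $n_r$ units that are each read once with noise $\tau$.

Our main result, Theorem 2, shows that no design does better. This holds even when the score density is known. Its core is an inequality about targeting. Suppose the score is uniform on $[-1,1]$ and independent of the outcome, and let $T$ be the total precision that an $r$-round design gives to one unit. Then, for every $b\in(0,1]$,
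$$\mathbb E\big[\mathbf 1\{0\le X\le b\}\min(T,b^{-2})\big]\le 25\,b^{1/(2^r-1)}\,\mathbb ET .\tag{1}$$
The left side is the precision that is useful at resolution $b$. The constant does not depend on $r$, so the theorem also covers growing numbers of rounds.

For example, take Lipschitz means, fixed $\sigma$, purely transitory errors, and exactly the $n$ readings used in [S].

| Allocation of the $n$ readings | Minimax rate |
|---|---|
| One per unit [S] | $(\log\log n/\log n)^2$ |
| Arbitrary, one round | $n^{-1/5}$ |
| Arbitrary, two rounds | $n^{-3/13}$ |
| Arbitrary, three rounds | $n^{-7/29}$ |
| Arbitrary, fully sequential | $n^{-1/4}$ |

The error-free rate $n^{-1/3}$ is therefore out of reach at this budget.

Section 2 discusses earlier work, and Section 3 defines the experiment. Sections 4 and 5 state the upper and lower bounds, and Section 6 draws consequences. All proofs are in the appendices.

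## 2 Related work

### 2.1 Noisy scores and repeated measurements

Pei and Shen [2017] identify the cutoff effect from a mismeasured score and observed treatment. Davezies and Le Barbanchon [2017] use an auxiliary sample containing true scores.

The closest work is [S]. Its Theorem 2 states that, for $\beta\le1$, $n\ge2$, $\sigma\in[0,1]$ and one reading per unit, minimax absolute risk and honest length are of order $h_\star(n,\sigma)^\beta$. Here $h_\star$ solves a scalar equation, and the constants depend only on $\beta$. That experiment is the case $K=1$, $N=n$, $\omega=0$ of ours. We borrow two ideas from [S]: Chebyshev weights concentrated at the endpoint, and Legendre alternatives with many vanishing moments. Its likelihood bound concerns independent observations of equal precision, so adaptive designs need a different argument.

In deconvolution, replicates are commonly used to learn the error law [Li and Vuong, 1998; Delaigle, Hall and Meister, 2008]. Here that law is known and the question is where to place the replicates. Our estimator follows Delaigle, Fan and Carroll [2009] in estimating local polynomial normal equations without bias. It does so through the complex Gaussian identity of Stefanski [1989].

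### 2.2 Adaptive replication

Wang et al. [2022] estimate functionals of the distribution of arm means in a Gaussian infinite-armed bandit. For the median, accuracy $\epsilon$ costs $\epsilon^{-3}$ samples offline and, up to logarithms, $\epsilon^{-5/2}$ online. This square-root saving in replication is the closest precedent for our fully sequential case. Lee and Valiant [2021] reduce a fully adaptive lower bound for a population of coins to a single coin, and Lemma 5 is a reduction of that kind. The preprints arXiv:2612.27957, 2612.49212 and 2612.50815 study replication depth and feedback for other targets.

Our target is a regression function at a support endpoint. We obtain its rate without logarithmic gaps, jointly in the budget, the cap and the number of rounds.

### 2.3 Limited rounds of adaptivity

Our design is a form of successive elimination [Even-Dar et al., 2006]. The exponent $1/(2-2^{1-r})$, the associated grid, and the $\log\log$ number of rounds are familiar from batched bandits [Perchet et al., 2016; Gao et al., 2019]. For data-dependent batch sizes, the regret lower bound of Gao et al. carries a factor $r^{-2}$. Inequality (1) concerns a different problem and has no such factor. Its proof combines a posterior bound with the summation device in the maximal inequality of Chow [1960].

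## 3 Experiment, assumptions, and decision criteria

Fix $\beta>0$, and put $\nu=2\beta+1$ and $p=\lceil\beta\rceil-1$. Constants $c,C$, and those implicit in $\asymp$, depend only on $\beta$ unless stated otherwise. The standard normal distribution function is $\Phi$.

### 3.1 Latent and observed experiments

The triples $(X_i,Y_i^0,Y_i^1)\in[-1,1]\times\{0,1\}^2$, $i\le n$, are independent with common law $P$. The treatment $D_i=\mathbf 1\{X_i\ge0\}$ and the outcome $Y_i=Y_i^{D_i}$ are available at no cost.

**Assumption 1 (Gaussian readings).** The $k$th reading of unit $i$ is
$$W_{ik}=X_i+\omega\eta_i+\sigma\varepsilon_{ik}.$$
The variables $\eta_i,\varepsilon_{ik}$ are independent standard normals, independent of the latent triples. The scales $\sigma>0$ and $\omega\ge0$ are known, and $\sigma^2+\omega^2\le1$.

**Definition 1 (Designs).** Let $n,N\ge2$ be integers, and let $K,r\in\{1,2,\dots,\infty\}$. Let $\mathcal F_0$ be generated by $(D_i,Y_i)_{i\le n}$ and an independent uniform seed. Put $k_{i,0}=0$.

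For finite $r$, a design chooses in round $j\le r$ integers $k_{i,j}\ge k_{i,j-1}$ that are $\mathcal F_{j-1}$-measurable. Adding the readings $W_{ik}$ with $k\le k_{i,j}$ gives $\mathcal F_j$. The design must always satisfy
$$\max_i k_{i,r}\le K,\qquad \sum_i k_{i,r}\le N .$$
For $r=\infty$, any finite number of rounds is allowed. This includes taking the readings one at a time.

### 3.2 Law restrictions and benchmark

**Definition 2 (Latent-law class $\mathcal M_\beta$).** A law $P$ belongs to $\mathcal M_\beta$ if the following hold.

- **(Density.)** $X$ has a continuous density $f$ on $[-1,1]$ with values in $[1/4,3/4]$.
- **(Means.)** For $d\in\{0,1\}$, the function $\mu_d(x)=\mathbb E[Y^d\mid X=x]$ has values in $[1/4,3/4]$.
- **(Smoothness.)** Each $\mu_d$ has $p$ derivatives, and $|\mu_d^{(p)}(x)-\mu_d^{(p)}(y)|\le2|x-y|^{\beta-p}$ on $[-1,1]$.

For $\beta\le1$ these are the restrictions of [S]. The target is $\theta(P)=\mu_1(0)-\mu_0(0)\in[-1/2,1/2]$.

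### 3.3 Estimation and honest inference

Define
$$\mathcal R=\inf_{\text{design},\,\hat\theta}\ \sup_{P\in\mathcal M_\beta}\mathbb E|\hat\theta-\theta(P)|,\qquad 
\mathcal L=\inf_{\text{design},\,I}\ \sup_{P\in\mathcal M_\beta}\mathbb E\,\mathrm{length}(I).$$
The estimator $\hat\theta$ and the closed interval $I$ are measurable functions of the collected data and the seed. The interval must be *honest*: it covers $\theta(P)$ with probability at least $0.9$ for every $P\in\mathcal M_\beta$. Both criteria depend on $(\beta,n,N,K,r,\sigma,\omega)$.

## 4 Observable estimation and finite-sample inference

**Definition 3 (Public scales).** Put $\gamma_r=1/(2-2^{1-r})$, with $\gamma_\infty=1/2$. Thus $2\gamma_r=1+1/(2^r-1)$. Define
$$B=\frac N{\sigma^2},\qquad n_r=\min\{n,\ N,\ B^{\nu/(\nu+2\gamma_r)}\},\qquad \tau^2=\omega^2+\frac{\sigma^2}{K},$$
$$h_0=n_r^{-1/\nu},\qquad s=\max(\tau,h_0),\qquad \ell=1+\log\frac{s}{h_0},\qquad \Lambda=\frac{\ell}{\log(e+s^2\ell)} .$$
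The resolution is
$$H=\min\{s\Lambda^{-3/2},\ \Lambda^{-2}\}.$$

It is convenient to measure effort by precision. The mean of $k$ readings has precision $t_k=(\omega^2+\sigma^2/k)^{-1}$, and we put $t_0=0$. By Lemma 1, these readings and the seed yield a path
$$Z_i(t)=X_it+\xi_i(t),\qquad 0\le t\le t_k,$$
where $\xi_i$ is a standard Brownian motion. To *bring a unit to precision* $t\le1/(2s^2)$ means to raise its number of readings to $\lceil2\sigma^2t\rceil$. By the same lemma, this respects the cap and reveals the path on $[0,t]$.

**Algorithm 1 (Screening).** Put $u=1/(4s^2)$ and $m=\lfloor n_r/600\rfloor$. If $r=\infty$, keep these values, and replace $r$ in the steps below by a finite $r'$ with $u^{\gamma_{r'}}\le2u^{1/2}$. Set
$$a_j=\frac{1-2^{-j}}{1-2^{-r}},\qquad u_j=4^{-(r-j)}u^{a_j},\qquad z_j=r-j+3 .$$

1. Declare the first $m$ units active.
2. In round $j<r$, bring the active units to precision $u_j$. In round $r$, bring them to precision $2u$.
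3. After round $j\le r$, keep unit $i$ active only if $(2D_i-1)Z_i(u_j)\le z_j\sqrt{u_j}$.
4. Abort before any round that would make the sum of the units' current target precisions exceed $B/4$.

Let $S_i$ indicate that unit $i$ passes all $r$ tests. For such a unit, the last half of the path has not been used. It supplies the fresh measurement
$$V_i=(2D_i-1)\{Z_i(2u)-Z_i(u)\}/u,$$
which equals $|X_i|$ plus an independent $N(0,4s^2)$ error.

For an integer $L\ge1$, let $\mathsf T_L$ be the Chebyshev polynomial of the first kind. Define
$$\rho=2p+4,\qquad \alpha=16\sqrt\rho,\qquad b=\min(1,\alpha s\sqrt L),\qquad h=b/L^2,$$
$$F_L(y)=\frac{1-\mathsf T_L(1-2y)}{2y},\qquad \Omega(x)=\Big(\frac{F_L(x/b)}{L^2}\Big)^{\rho},\qquad \Omega_j(x)=(x/h)^j\,\Omega(x).$$
These functions are polynomials, and $\Omega\ge0$ on $\mathbb R$. Their Gaussian corrections are the real polynomials
$$Q_j(w)=\mathbb E\,\Omega_j(w+2s\,\mathrm i\zeta),\qquad \zeta\sim N(0,1).$$

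**Algorithm 2 (Corrected local polynomial estimate).** Take $L=\max(1,\lfloor\Lambda/C_0\rfloor)$, where $C_0$ is the constant in Lemma 3.

1. For each arm $d$ and $0\le j,k\le p$, compute
$$\hat\Gamma_{jk}=\frac1{mh}\sum_{i\le m}\mathbf 1\{D_i=d\}S_iQ_{j+k}(V_i),\qquad 
\hat\psi_j=\frac1{mh}\sum_{i\le m}\mathbf 1\{D_i=d\}S_iY_iQ_j(V_i).$$
2. Let $\hat\mu_d$ be coordinate $0$ of $\hat\Gamma^{-1}\hat\psi$, projected onto $[1/4,3/4]$. Use $1/2$ if $\hat\Gamma$ is singular.
3. Output $\hat\theta=\hat\mu_1-\hat\mu_0$. If $m=0$ or Algorithm 1 aborted, output $\hat\theta=0$ instead.

**Theorem 1 (Finite-sample guarantee).** *Under Assumption 1, Algorithm 1 is a design in the sense of Definition 1. There is $C_1$, depending only on $\beta$, such that*
$$\sup_{P\in\mathcal M_\beta}\mathbb E|\hat\theta-\theta(P)|\le C_1H^\beta .$$
*The interval $[\hat\theta-10C_1H^\beta,\ \hat\theta+10C_1H^\beta]\cap[-1,1]$ is honest.*

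The exponent $\gamma_r$ comes from the cost of screening. Roughly a fraction $u_{j-1}^{-1/2}$ of the units survives round $j-1$, so round $j$ costs about $u_j/\sqrt{u_{j-1}}$ per enrolled unit. The checkpoints make these costs sum to order $u^{\gamma_r}$. Without screening, the cost would be of order $u$.

## 5 Uniform minimax rates across designs

Algorithm 1 ignores the outcomes, fixes its checkpoints in advance, and screens each unit separately. The next theorem shows that these restrictions cost at most a constant factor.

**Theorem 2 (Uniform re-measurement frontier).** *Fix $\beta>0$ and suppose Assumption 1 holds. There are $c,C>0$, depending only on $\beta$, such that for all $n,N\ge2$, all $K,r\in\{1,2,\dots,\infty\}$, and all admissible $\sigma,\omega$,*
$$cH^\beta\le\mathcal R\le CH^\beta,\qquad cH^\beta\le\mathcal L\le CH^\beta .$$
*The lower bounds already hold on the subclass where $X$ is uniform and $\mu_0\equiv1/2$.*

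**Table 1.** Resolution regimes, with $h_0=n_r^{-1/\nu}$. In the last two rows, $\ell=1+\log(\tau/h_0)$.

| Regime | Condition | Order of $H$ |
|---|---|---|
| Limited by units or budget | $\tau\le h_0$ | $h_0$ |
| Intermediate | $\tau>h_0$ and $\tau^2\ell\le1$ | $\tau\,\ell^{-3/2}$ |
| Compact support | $\tau>h_0$ and $\tau^2\ell>1$ | $\{\log(e+\tau^2\ell)/\ell\}^2$ |

The constraints interact. Giving the analyst $K$ readings of every unit would produce a lower bound with $n$ in place of $n_r$. Removing the cap and the persistent error would produce the resolution $h_0$. When $\tau/h_0$ diverges slowly and $n_r$ is polynomially smaller than $n$, the true resolution exceeds both by an unbounded factor. Lemma 7 handles this case by making the gain from polynomial cancellation proportional to the precision actually spent.

**Proposition 1 (Comparison with the single-reading frontier).** *For $\beta\le1$, we have $H\asymp h_\star(\lceil n_r\rceil,\tau)$, where $h_\star$ is the resolution of* [S].

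## 6 Interpretation and extensions

The corollaries below are in the setting of Theorem 2. Each also holds with $\mathcal L$ in place of $\mathcal R$.

### 6.1 Transitory errors and the number of rounds

**Corollary 1 (Value of each round).** *Let $\omega=0$ and $K=\infty$. Then*
$$\mathcal R\asymp\max\Big\{\min(n,N)^{-\frac{\beta}{2\beta+1}},\ (\sigma^2/N)^{\frac{\beta}{2\beta+2+1/(2^r-1)}}\Big\}.$$
*If also $N=n\to\infty$ and $\sigma$ is fixed, then $r_n$ rounds attain the sequential order $n^{-\beta/(2\beta+2)}$ if and only if $r_n\ge\log_2\log n-O(1)$.*

### 6.2 Recovering the error-free rate

**Corollary 2 (Cost of the error-free rate).** *Along any parameter sequence with $n\to\infty$, we have $\mathcal R=O(n^{-\beta/\nu})$ if and only if*
$$\max\{n,\ \sigma^2n^{1+2\gamma_r/\nu}\}=O(N)\qquad\text{and}\qquad \omega^2+\sigma^2/K=O(n^{-2/\nu}).$$

Take $N=n$ and $\omega=0$. With one reading per unit, the error-free rate requires $\sigma=O(n^{-1/\nu})$. With sequential allocation and no cap, the requirement is only $\sigma=O(n^{-1/(2\nu)})$.

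The worked example of [S], $\beta=1$ and $\sigma=n^{-1/6}$, lies exactly on the new boundary. Its single-reading rate is $n^{-1/6}(\log n)^{-3/2}$. The same $n$ readings give $n^{-4/15}$ in one round, $n^{-4/13}$ in two rounds, and $n^{-1/3}$ sequentially.

### 6.3 Persistent errors

**Corollary 3 (No gain at a fixed noise floor).** *Suppose $N\ge n$ and $\tau\ge\tau_0$ for a fixed $\tau_0>0$. Then, as $n\to\infty$,*
$$\mathcal R\asymp(\log\log n/\log n)^{2\beta}$$
*uniformly in $N$ and $r$, with constants depending on $\beta$ and $\tau_0$.*

A fixed persistent error therefore restores the logarithmic rate, whatever the budget. So does a fixed cap at fixed $\sigma$.

### 6.4 Limitations and future work

The results concern rates. We have not optimized the constants, and the interval in Theorem 1 is conservative. The error scales and the smoothness order are treated as known. The polynomial gains at fixed $\sigma$ require many readings of some units, so they are more relevant to repeatable tests and assays than to survey interviews. Our proofs use Gaussian errors and a sharp design. We make no claim for other error laws or for fuzzy designs.

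# Appendices

## A Screening and the polynomial construction

### A.1 Readings as a Brownian path

Let $\bar W_{ik}$ be the mean of the first $k$ readings. Put $Z_i(0)=0$ and $Z_i(t_k)=t_k\bar W_{ik}$. Between these times, interpolate linearly and add independent Brownian bridges.

In Algorithm 1 the bridges are generated from the seed. In Appendix B they are auxiliary variables, independent of the seed and not seen by the design.

**Lemma 1 (Brownian representation).**

(a) *The processes $\xi_i(t)=Z_i(t)-X_it$ are independent standard Brownian motions on each interval $[0,t_k]$, independent of the latent triples.*

(b) *The likelihood of $x$ from the first $k$ readings, relative to $x=0$, is $\exp\{xZ_i(t_k)-x^2t_k/2\}$.*

(c) *We have $t_k\le k/\sigma^2$, and $t_k\le\tau^{-2}$ for $k\le K$. If $0<t\le1/(2s^2)$, then $k=\lceil2\sigma^2t\rceil$ satisfies $k\le K$ and $t_k\ge t$.*

*Proof.* For $1\le k\le k'$, the errors of $\bar W_{ik}$ and $\bar W_{ik'}$ have covariance $\omega^2+\sigma^2/k'=1/t_{k'}$. Hence $\operatorname{Cov}(\xi_i(t_k),\xi_i(t_{k'}))=t_k$, and bridge interpolation gives (a).

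The first $k$ readings are in linear bijection with the increments $Z_i(t_l)-Z_i(t_{l-1})$, $l\le k$. Given $X_i=x$, these are independent normals with variance $t_l-t_{l-1}$ and mean $x(t_l-t_{l-1})$. This gives (b).

The first two bounds in (c) are immediate. For the rest, $2\sigma^2t\le\sigma^2/s^2\le K$, and both $\omega^2$ and $\sigma^2/k$ are at most $1/(2t)$. ∎

### A.2 Selection and cost

In the rest of Appendix A, the variables $S_i,V_i,\hat\Gamma,\hat\psi$ refer to Algorithm 1 run without step 4. Let $S(x)$ be the probability that $S_i=1$ given $|X_i|=x$. By symmetry of Brownian motion, it is the same in both arms.

**Lemma 2 (Screening bounds).**

(a) *$S(x)\ge1/2$ for $x\le2s$, and $S(x)\le\Phi(3-x/(2s))$ for all $x$.*

(b) *Algorithm 1 uses at most $N$ readings. It aborts with probability at most $4h_0^{2\beta}$.*

*Proof.* 1. Since $s\le1$, we have $u\ge1/4$. Thus $u_j/u_{j-1}=4u^{a_j-a_{j-1}}\ge1$, and the checkpoints increase to $u_r=u$. Test $j$ is passed with probability $\Phi(z_j-x\sqrt{u_j})$. The case $j=r$ gives the upper bound in (a). For $x\le2s=u^{-1/2}$, some test fails with probability at most $\sum_{l\ge0}\Phi(-2-l)<1/2$.

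2. The density of $|X|$ is at most $3/2$. So test $j$ is passed with unconditional probability at most
$$\tfrac32\int_0^\infty\Phi(z_j-x\sqrt{u_j})\,dx\le\tfrac32(z_j+1)u_j^{-1/2}.$$
Since $a_j-a_{j-1}/2=\gamma_r$, we have $u_1\le u^{\gamma_r}$ and $u_j/\sqrt{u_{j-1}}=2^{1-(r-j)}u^{\gamma_r}$. The last target precision $T_i'$ of an enrolled unit therefore satisfies
$$\mathbb ET_i'\le2u^{\gamma_r}\Big(1+3\sum_{l\ge0}(l+5)2^{-l}\Big)=74u^{\gamma_r}.$$
Allowing the extra factor two when $r=\infty$, we get $\mathbb ET_i'\le74s^{-2\gamma_r}$ in all cases.

3. By Definition 3, $B\ge h_0^{-\nu-2\gamma_r}$. Hence $\mathbb E\sum_iT_i'\le(74/600)B\le B/8$. The $T_i'$ are independent and at most $2u\le h_0^{-2}/2$. Chebyshev's inequality gives
$$\mathbb P\Big(\sum_iT_i'>B/4\Big)\le\frac{4}{h_0^2B}\le4h_0^{2\beta}.$$
This is the abort event. With step 4 in force, the number of readings never exceeds $m+2\sigma^2B/4\le N$. ∎

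### A.3 Bias and second moments

**Lemma 3 (Corrected normal equations).** *Let $m\ge1$, $L\ge1$ and $P\in\mathcal M_\beta$. Fix an arm $d$, and put $\Gamma=\mathbb E\hat\Gamma$ and $\psi=\mathbb E\hat\psi$.*

(a) *The smallest eigenvalue of $\Gamma$ is at least a constant $c_*>0$.*

(b) *There is a vector $\vartheta$ with $\vartheta_0=\mu_d(0)$, $\|\vartheta\|\le C$, and $\|\psi-\Gamma\vartheta\|\le Ch^\beta$.*

(c) *There is $C_0\ge1$ such that each entry of $\hat\Gamma$ and $\hat\psi$ has variance at most $Ch^{2\beta}e^{-\ell}(e+s^2L)^{C_0L}$.*

*All constants depend only on $\beta$.*

*Proof.* 1. **Weight bounds.** The identity $F_L(\sin^2\varphi)=\sin^2(L\varphi)/\sin^2\varphi$ shows that $0\le F_L(y)\le\min(L^2,1/y)$ on $(0,1]$. It also shows that $F_L\ge4L^2/\pi^2$ on $[0,L^{-2}]$. Hence
$$\Omega(x)\le\min\{1,(h/x)^\rho\}\ \text{ on }(0,b],\qquad \Omega(x)\ge(4/\pi^2)^\rho\ \text{ on }[0,h].\tag{2}$$
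The polynomial $F_L$ has degree $L-1$, leading coefficient $\pm4^{L-1}$, and all its zeros in $[0,1]$. Also $1+|z|/h\le L^2(1+|z|/b)$. So for complex $z$,
$$(1+|z|/h)^\rho|\Omega(z)|\le\{4(1+|z|/b)\}^{\rho L}.\tag{3}$$

2. **The region beyond $b$.** Suppose $b<1$, and let $y=x/b\ge1$. Lemma 2(a) gives
$$S(x)\le\Phi(-\alpha\sqrt L\,y/4)\le e^{-8\rho Ly^2}.$$
Since $4(1+y)\le e^{3y^2}$,
$$\int_b^1\{4(1+x/b)\}^{2\rho L}S(x)\,dx\le b\int_1^\infty e^{-2\rho Ly^2}dy\le b/L^2=h.\tag{4}$$
This bound is trivial if $b=1$. Combining (2)–(4),
$$\int_0^1(1+x/h)^{2p+1}\Omega(x)S(x)\,dx\le Ch.\tag{5}$$

3. **Expectations.** Let $\zeta,\zeta'$ be independent standard normals. The law of $\zeta'+\mathrm i\zeta$ is rotation invariant, so its positive integer powers have mean zero. Thus $\mathbb EQ_j(x+2s\zeta')=\Omega_j(x)$. The error in $V_i$ is independent of $(X_i,Y_i,S_i)$. Writing $x_d=(2d-1)x$, we obtain
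$$\Gamma_{jk}=\frac1h\int_0^1\Omega_{j+k}(x)S(x)f(x_d)\,dx,\qquad 
\psi_j=\frac1h\int_0^1\Omega_j(x)S(x)f(x_d)\mu_d(x_d)\,dx.$$
Since $h\le\alpha s$, the nonnegative weight $\Omega Sf$ is bounded below by a positive constant on $[0,h/\alpha]$. The monomials of degree at most $p$ are linearly independent on $[0,1/\alpha]$. This proves (a).

Write the degree-$p$ Taylor polynomial of $x\mapsto\mu_d(x_d)$ at zero as $\sum_j\vartheta_j(x/h)^j$. Its remainder is at most $2x^\beta$ in absolute value. The polynomial is therefore bounded by $3$ on $[0,1]$, so its coefficients are bounded. As $h\le1$, this gives $\|\vartheta\|\le C$. Since $p+\beta\le2p+1$, inequality (5) proves (b).

4. **Variances.** Put $G=e+s^2L$. The $L^{2k}$ norm of $|\zeta'+\mathrm i\zeta|$ is $(2^kk!)^{1/(2k)}\le\sqrt{2k}$. Also $s\sqrt L/b\le\sqrt G$. For $j\le2p$, Jensen's inequality, (3) and Minkowski's inequality give
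$$\mathbb EQ_j(x+2s\zeta')^2\le\Big\{4\Big(1+\frac xb+2\sqrt{2\rho G}\Big)\Big\}^{2\rho L}\le\{4(1+x/b)\}^{2\rho L}G^{CL}.$$
Integrate against $Sf$ and use (4). Each entry then has variance at most
$$\frac{b\,G^{CL}}{mh^2}=h^{2\beta}\,\frac{L^2G^{CL}}{mh^\nu}.$$
We have $m\ge h_0^{-\nu}/1200$ and $h\ge s/L^2$, so $mh^\nu\ge c\,e^\ell L^{-2\nu}$. Since $L\le G^L$, this proves (c). ∎

## B Lower bounds for adaptive experiments

Fix any design. In Lemmas 5–7, $r$ denotes its finite number of rounds.

### B.1 Polynomial cancellation and legal alternatives

Let $b\in(0,1]$, let $q\ge2$ be an integer, and now put $h=b/q^2$. With $P_k^{\rm Leg}$ the Legendre polynomial, define
$$g(y)=(1-y)^{p+1}P^{\rm Leg}_{q+p+1}(1-2y).$$
Then $g(0)=1$ and $|g|\le1$ on $[0,1]$. Moreover, $g$ is orthogonal on $[0,1]$ to all polynomials of degree below $q$.

**Lemma 4 (Legal alternatives).** *There is $\kappa\in(0,1/200]$, depending only on $\beta$, with the following property. Put $\delta=\kappa h^\beta$. The class $\mathcal M_\beta$ contains laws $P^\pm$ with uniform score, $\mu_0\equiv1/2$, and*
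$$\mu_1(x)=\tfrac12\pm\delta\,g(x/b)\mathbf 1\{x\le b\}\qquad(0\le x\le1).$$
*In particular, $\theta(P^\pm)=\pm\delta$.*

*Proof.* Let $v(x)=g(x/b)\mathbf 1\{x\le b\}$ on $[0,1]$. Since $\deg g\le(p+2)q$, Markov's polynomial inequality gives $|v^{(j)}|\le Ch^{-j}$ on $[0,b]$ for $j\le p+1$. The derivatives of order at most $p$ vanish at $b$.

For $x<0$, let $v(x)$ be the degree-$p$ right Taylor polynomial of $v$ at zero, multiplied by $\chi(x/h)$. Here $\chi$ is a fixed smooth function, supported in $[-1,1]$ and equal to one near zero.

On $[-1,1]$ we then have $|v|\le C$ and $|v^{(p)}|\le Ch^{-p}$. Also $v^{(p)}$ is Lipschitz with constant $Ch^{-p-1}$. Its Hölder seminorm of order $\beta-p$ is therefore at most $Ch^{-\beta}$. For small $\kappa$, the means $1/2\pm\delta v$ are admissible. Take the potential outcomes conditionally independent given $X$. ∎

### B.2 Reduction to single units

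Let $P^0$ have a uniform score and independent fair-coin potential outcomes. Write $\mathbb P^0$ and $\mathbb E^0$ for probability and expectation under it. Let $\mathrm{TV}$ be the total variation distance on $\mathcal F_r$ between the experiments under $P^+$ and $P^-$. Put
$$T_{i,j}=t_{k_{i,j}},\qquad T_i=T_{i,r},\qquad A_i=\{0\le X_i\le b\},\qquad M_i=\mathbb E^0[\mathbf 1_{A_i}g(X_i/b)\mid\mathcal F_r].$$

**Lemma 5 (Posterior factorization).** *Under $P^0$, the scores are conditionally independent given $\mathcal F_j$. For a treated unit, the posterior density is*
$$\pi_{i,j}(x)\propto\exp\{xZ_i(T_{i,j})-x^2T_{i,j}/2\},\qquad0\le x\le1.$$
*Moreover,* $\mathrm{TV}^2\le8\delta^2\sum_i\mathbb E^0|M_i|$.

*Proof.* Fix a vector $\mathbf k$. The event that the counts after round $j$ equal $\mathbf k$ is determined by $\mathcal F_0$ and the readings with indices up to $\mathbf k$. On that event, Lemma 1(b) gives the likelihood of the score vector as
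$$\prod_i\exp\{x_iZ_i(T_{i,j})-x_i^2T_{i,j}/2\}.$$
Given $\mathcal F_0$, the scores are independent and uniform on their arms. Bayes' rule proves the first two assertions.

If the scores were observed, the likelihood ratio of $P^\pm$ to $P^0$ would be $\prod_i\{1\pm2\delta(2Y_i-1)\mathbf 1_{A_i}g(X_i/b)\}$. By conditional independence, its expectation given $\mathcal F_r$ is $\prod_i\{1\pm2\delta(2Y_i-1)M_i\}$. The Hellinger affinity of the two experiments is thus
$$\mathbb E^0\prod_i(1-4\delta^2M_i^2)^{1/2}\ge1-4\delta^2\sum_i\mathbb E^0M_i^2.$$
Finally, $\mathrm{TV}^2\le2(1-\text{affinity})$ and $|M_i|\le1$. ∎

We now fix a unit and drop its index. Thus $T_j$ is its precision after round $j$, and $T=T_r$. For $x,y\in[0,1]$, Lemma 5 gives
$$\frac{\pi_j(y)}{\pi_j(x)}=\exp\Big\{(Z(T_j)-T_jx)(y-x)-\frac{T_j(y-x)^2}{2}\Big\}.\tag{6}$$
At $x=X$, the coefficient $Z(T_j)-T_jx$ equals $\xi(T_j)$.

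We also need a second filtration. Let $\mathcal G_t$ be generated by the seed, all latent triples, the readings of all other units, and $\xi$ on $[0,t]$. Then $\xi$ is a $\mathcal G$-Brownian motion, and $A\in\mathcal G_0$. Each $T_j$ is a bounded $\mathcal G$-stopping time. Indeed, to decide whether $T_j\le t$, run the design until it completes round $j$ or requests a reading of this unit beyond precision $t$.

### B.3 The targeting inequality

**Lemma 6 (Targeting).** *For every $b\in(0,1]$,*
$$\mathbb E^0[\mathbf 1_A\min(1,b^2T)]\le\min\big\{b\,\mathbb P^0(T>0),\ 25\,b^{1+2\gamma_r}\,\mathbb E^0T\big\}.$$

*Proof.* Put $\Pi_j=\mathbb P^0(A\mid\mathcal F_j)$, $\Delta_j=T_j-T_{j-1}$, and $\Xi_j=T_j+\xi(T_j)^2$. Note that $\Xi_0=0$ and that $\Delta_j$ is $\mathcal F_{j-1}$-measurable.

1. **The first bound.** The event $\{T_{j-1}=0<T_j\}$ belongs to $\mathcal F_{j-1}$, and $\Pi_{j-1}\le b$ on it. Summing over $j$ gives $\mathbb P^0(A,\ T>0)\le b\,\mathbb P^0(T>0)$.

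2. **A posterior bound.** Let $w\in[b,1]$. Suppose that $A$ occurs and $\Xi_j\le w^{-2}$. For $x=X$ and $y\in[0,w]$, the exponent in (6) lies in $[-3/2,1]$. Hence
$$\Pi_j\le\frac{\int_0^b\pi_j}{\int_0^w\pi_j}\le e^{5/2}\,\frac bw.\tag{7}$$

3. **A moving barrier.** Put $w_j=b^{a_j}$, where $a_j=(1-2^{-j})/(1-2^{-r})$. Then
$$1=w_0\ge w_1\ge\dots\ge w_r=b,\qquad w_j^2/w_{j-1}=b^{2\gamma_r}.$$
Let $J$ be the first $j$ with $\Xi_j>w_j^{-2}$, and let $J=r$ if there is none. If the barrier is crossed, then $w_J^2\Xi_J>1$. Otherwise $w_J^2\Xi_J\ge b^2T$. The $w_j$ are nonincreasing and the $\Xi_j$ are nonnegative, so
$$\min(1,b^2T)\le w_J^2\Xi_J\le\sum_{j=1}^r\mathbf 1\{J\ge j\}\,w_j^2(\Xi_j-\Xi_{j-1}).$$

4. **The cost of each round.** The event $E_j=A\cap\{J\ge j\}$ belongs to $\mathcal G_{T_{j-1}}$. Optional stopping for $\xi(t)^2-t$ gives
$$\mathbb E^0[\mathbf 1_{E_j}(\Xi_j-\Xi_{j-1})]=2\,\mathbb E^0[\mathbf 1_{E_j}\Delta_j].$$
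By (7), $E_j$ is contained in $A\cap\{\Pi_{j-1}\le e^{5/2}b/w_{j-1}\}$. Conditioning on $\mathcal F_{j-1}$ therefore yields
$$\mathbb E^0[\mathbf 1_{E_j}\Delta_j]\le\mathbb E^0\big[\Pi_{j-1}\mathbf 1\{\Pi_{j-1}\le e^{5/2}b/w_{j-1}\}\Delta_j\big]\le\frac{e^{5/2}b}{w_{j-1}}\,\mathbb E^0\Delta_j.$$

5. **Summation.** Steps 3 and 4 give
$$\mathbb E^0[\mathbf 1_A\min(1,b^2T)]\le2e^{5/2}b\sum_{j=1}^r\frac{w_j^2}{w_{j-1}}\,\mathbb E^0\Delta_j=2e^{5/2}b^{1+2\gamma_r}\,\mathbb E^0T .$$
Since $2e^{5/2}<25$, the proof is complete. ∎

Dividing the second bound by $b^2$ gives (1).

### B.4 Cancellation under optional stopping

**Lemma 7 (Cancellation at proportional cost).** *For every $\lambda\ge b$ and $\bar t>0$,*
$$\mathbb E^0|M|\le2(b/\lambda)^q\,e^{\lambda^2\bar t}\;\mathbb E^0[\mathbf 1_A\lambda^2\min(T,\bar t)]+\mathbb P^0(A,\ T>\bar t).$$

*Proof.* 1. **A pointwise bound.** For an untreated unit, $M=0$. For a treated unit, $M=\int_0^bg(y/b)\pi_r(y)\,dy$.

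Fix $x\in[0,b]$ and expand (6) in powers of $y-x$. The terms of degree below $q$ integrate to zero against $g(y/b)$. The coefficients are dominated in absolute value by the coefficients $c_l$ of $z\mapsto\exp\{|Z(T)-Tx|z+Tz^2/2\}$.

Put $\eta=\lambda|Z(T)-Tx|$ and $v=\lambda^2T/2$. Since $q\ge2$ and $b\le\lambda$,
$$\sum_{l\ge q}c_lb^l\le(b/\lambda)^q(e^{\eta+v}-1-\eta)\le2(b/\lambda)^q(e^v\cosh\eta-1).$$
The last step uses $e^{v-\eta}\ge1-\eta$. Call the right side $\mathsf r(x)$. We have shown that $|M|\le b\,\pi_r(x)\,\mathsf r(x)$ for every $x\in[0,b]$. Averaging over $x$ gives
$$|M|\le\mathbb E^0[\mathbf 1_A\,\mathsf r(X)\mid\mathcal F_r].$$

2. **Truncation.** Use this bound on the $\mathcal F_r$-measurable event $\{T\le\bar t\}$. On its complement, use $|M|\le\mathbb P^0(A\mid\mathcal F_r)$. With $\tilde T=\min(T,\bar t)$ and $\tilde v=\lambda^2\tilde T/2$, we obtain
$$\mathbb E^0|M|\le2(b/\lambda)^q\,\mathbb E^0\big[\mathbf 1_A\{e^{\tilde v}\cosh(\lambda\xi(\tilde T))-1\}\big]+\mathbb P^0(A,\ T>\bar t).$$

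3. **Optional stopping.** The expression in braces is nonnegative, and $2\tilde v\le\lambda^2\bar t$. It is therefore at most
$$e^{\lambda^2\bar t}\{e^{-\tilde v}\cosh(\lambda\xi(\tilde T))-e^{-2\tilde v}\}.$$
The process $e^{-\lambda^2t/2}\cosh(\lambda\xi(t))$ is a $\mathcal G$-martingale starting at one, and $A\in\mathcal G_0$. So the expectation in step 2 is at most
$$e^{\lambda^2\bar t}\,\mathbb E^0[\mathbf 1_A(1-e^{-2\tilde v})]\le e^{\lambda^2\bar t}\,\mathbb E^0[\mathbf 1_A\lambda^2\tilde T].\qquad∎$$

## C Rate comparison and branch formulas

**Lemma 8 (Elementary comparisons).** *We have $3/4\le\Lambda\le\ell$ and*
$$h_0/2\le h_0\,e^{\ell-1}\ell^{-2}\le H\le2s .$$
*The orders in Table 1 hold with absolute constants.*

*Proof.* We have $s\le1$ and $\ell\ge1$. The function $y/\log(e+y)$ is increasing and exceeds $3/4$ at $y=1$. This gives the bounds on $\Lambda$. They imply $s\ell^{-2}\le H\le2s$. Also $s=h_0e^{\ell-1}$ and $e^{\ell-1}\ell^{-2}\ge e/4$.

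For the table, write $H=\Lambda^{-2}\min(1,s\sqrt\Lambda)$. If $s^2\ell\le1$, then $\Lambda\asymp\ell$ and $s^2\Lambda\le1$. This covers the first two rows, since $\ell=1$ in the first. If $y=s^2\ell>1$, then $s^2\Lambda=y/\log(e+y)>3/4$, which gives the third row. ∎

## D Proofs of the main results

**Proof of Theorem 1.** Lemmas 1(c) and 2(b) show that the cap and the budget are respected. If $m=0$, then $h_0\ge1/600$, and the risk bound follows from Lemma 8. Assume $m\ge1$.

1. **Tuning.** If $L=1$, then $(e+s^2L)^{C_0L}\le C$. Otherwise $L\le\Lambda/C_0\le\ell$, so $C_0L\log(e+s^2L)\le\ell$. In both cases the variances in Lemma 3(c) are at most $Ch^{2\beta}$. Since $L\ge\Lambda/(2C_0)$,
$$h=\min(L^{-2},\alpha sL^{-3/2})\le CH.$$

2. **Error without the abort rule.** If $\|\hat\Gamma-\Gamma\|\le c_*/2$, then $\|\hat\Gamma^{-1}\|\le2/c_*$ and
$$\hat\Gamma^{-1}\hat\psi-\vartheta=\hat\Gamma^{-1}\{(\hat\psi-\psi)+(\psi-\Gamma\vartheta)+(\Gamma-\hat\Gamma)\vartheta\}.$$
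Otherwise $|\hat\mu_d-\mu_d(0)|\le1/2\le\|\hat\Gamma-\Gamma\|/c_*$. Projection cannot increase the error, so in both cases
$$|\hat\mu_d-\mu_d(0)|\le C(\|\hat\Gamma-\Gamma\|+\|\hat\psi-\psi\|+h^\beta).$$
The expectation of the right side is at most $CH^\beta$.

3. **Conclusion.** By Lemmas 2 and 8, the abort event adds at most $2h_0^{2\beta}\le CH^\beta$ to the risk. Markov's inequality then gives coverage at least $0.9$. ∎

**Proof of Theorem 2.** Theorem 1 gives the upper bounds. For the lower bounds, fix a design.

1. **Two-point transfer.** Suppose that the alternatives of Lemma 4 satisfy $\mathrm{TV}\le1/5$. Their targets differ by $2\delta$. So the two risks of any estimator sum to at least $2\delta(1-\mathrm{TV})$, and one of them is at least $4\delta/5$.

Under $P^-$, an honest interval contains both targets with probability at least $0.8-\mathrm{TV}\ge3/5$. Its expected length is then at least $6\delta/5$. It therefore suffices to find $b$ and $q$ with $\mathrm{TV}^2\le1/25$ and $b/q^2\ge cH$.

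2. **Total useful precision.** Put $\Theta=\sum_i\mathbb E^0[\mathbf 1_{A_i}\min(1,b^2T_i)]$. At most $\min(n,N)$ units are read, and $\sum_iT_i\le B$ by Lemma 1(c). Lemma 6 gives
$$b^{2\beta}\Theta\le25\min\{\min(n,N)\,b^\nu,\ B\,b^{\nu+2\gamma_r}\}.$$
This also holds for $r=\infty$, because $\gamma_{r'}\ge1/2$ for every finite $r'$.

By the definition of $h_0$, either the first entry of the minimum equals $(b/h_0)^\nu$, or the second equals $(b/h_0)^{\nu+2\gamma_r}$. Since $\delta\le\kappa b^\beta$,
$$\delta^2\Theta\le25\kappa^2\max(1,b/h_0)^{\nu+2}.\tag{8}$$

3. **The case $\tau\le h_0$.** Take $q=2$, $\lambda=b=h_0$, and $\bar t=b^{-2}$. Lemma 7 gives $\sum_i\mathbb E^0|M_i|\le(2e+1)\Theta\le7\Theta$. By Lemma 5 and (8),
$$\mathrm{TV}^2\le1400\kappa^2<1/25.$$
Lemma 8 gives $b/q^2=h_0/4\ge H/8$.

4. **The case $\tau>h_0$.** Now $s=\tau$, and every $T_i$ is at most $\bar t=s^{-2}$. Put $\varsigma=\nu+4$ and
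$$q=\lceil16\varsigma\Lambda\rceil,\qquad\lambda=s\sqrt q,\qquad R=\max(\lambda,e^{4\varsigma}),\qquad b=\lambda/R .$$
Then $q\ge4$ and $b\le\min(1,\lambda)$. We have both $\lambda^2T_i\le q$ and $\lambda^2T_i=R^2b^2T_i$. Hence $\lambda^2T_i\le qR^2\min(1,b^2T_i)$, and Lemma 7 gives
$$\sum_i\mathbb E^0|M_i|\le2qe^qR^{2-q}\,\Theta\le2e^{2q}R^{-q/2}\,\Theta .$$
Also $b/h_0\le\sqrt q\,e^{\ell-1}\le e^{q+\ell}$. By Lemma 5 and (8),
$$\mathrm{TV}^2\le400\kappa^2\exp\{\varsigma(q+\ell)-(q/2)\log R\}.\tag{9}$$

We claim that $\log R\ge\frac14\log(e+y)$, where $y=s^2\ell$. If $\log(e+y)\le16\varsigma$, this follows from $R\ge e^{4\varsigma}$. Otherwise $e+y>e^{80}$, and
$$R^2\ge s^2\Lambda=\frac{y}{\log(e+y)}\ge\sqrt{e+y}.$$
This proves the claim, which implies $(q/4)\log R\ge\varsigma\ell$. We also have $(q/4)\log R\ge\varsigma q$. So the exponent in (9) is nonpositive, and $\mathrm{TV}^2\le1/100$.

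Finally, $q\asymp\Lambda$ by Lemma 8. Therefore
$$b/q^2=\min\{q^{-2},\ e^{-4\varsigma}sq^{-3/2}\}\ge cH.\qquad∎$$

**Proof of Proposition 1.** Put $n'=\lceil n_r\rceil\ge2$. If $\tau=0$, both sides are of order $n_r^{-1/\nu}$.

Otherwise, consider the experiment with $n'$ units, cap one, no persistent error, and transitory scale $\tau$. Take its budget so large that its effective sample size is $n'$. Reading every unit once is allowed, and every other design can be simulated from those data. Its minimax risk is therefore that of [S], which has order $h_\star(n',\tau)^\beta$ by [S, Theorem 2].

By our Theorem 2, the same risk has order $(H')^\beta$, where $H'$ is computed from $(n',\tau)$. Since $n_r\le n'\le2n_r$, this substitution changes $s$, $\ell$ and $\Lambda$ by bounded factors. Thus $H'\asymp H$. ∎

**Proof of Corollary 1.** Here $\tau=0$, so $H\asymp h_0$. This gives the displayed rate.

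Let $N=n$, fix $\sigma$, and put $\epsilon_r=1/(2^r-1)$. The rate is $n^{-\beta/(2\beta+2+\epsilon_r)}$, with constants depending on $\beta$ and $\sigma$ but not on $r$. Its ratio to $n^{-\beta/(2\beta+2)}$ is
$$\exp\Big\{\frac{\beta\,\epsilon_r\log n}{(2\beta+2)(2\beta+2+\epsilon_r)}\Big\}.$$
This ratio is bounded exactly when $2^{-r}\log n$ is bounded. ∎

**Proof of Corollary 2.** We always have $h_0\ge n^{-1/\nu}$. If $H=O(n^{-1/\nu})$, Lemma 8 forces $h_0=O(n^{-1/\nu})$ and $\ell=O(1)$. Hence $s=O(n^{-1/\nu})$. The converse follows from $H\le2s$. By Definition 3, the condition $s=O(n^{-1/\nu})$ is equivalent to the stated pair of conditions. ∎

**Proof of Corollary 3.** Since $B\ge N\ge n$, we have $n^{1/3}\le n_r\le n$. For large $n$, the third row of Table 1 therefore applies, with $\ell\asymp\log n$. ∎

## References

[S] Manuscript on minimax estimation and honest inference for a latent-cutoff treatment effect under Gaussian measurement error. Author and title were not given in the copy consulted.

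Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society* 11.

Davezies, L. and Le Barbanchon, T. (2017). Regression discontinuity design with continuous measurement error in the running variable. *Journal of Econometrics* 200.

Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association* 104.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Annals of Statistics* 36.

Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

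Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65.

Pei, Z. and Shen, Y. (2017). The devil is in the tails: regression discontinuity design with measurement error in the assignment variable. *Advances in Econometrics* 38. arXiv:1609.01396.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*.

*How Deep Should We Retest? A Precision Phase Transition in Learning from Repeated Feedback.* arXiv:2612.27957.

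*The Value of Feedback in Measuring Model Regressions.* arXiv:2612.49212.

*Replication Counts for Estimating a Distribution of Means.* arXiv:2612.50815.
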